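\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\sfX}{\mathsf{X}}
\newcommand{\sfx}{\mathsf{x}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\tS}{\mathtt{S}}
\newcommand{\tC}{\mathtt{C}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\rmi}{\mathrm{i}}
\DeclareMathOperator{\skw}{skew}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{\bf The law of the Clifford-loader DPP sampler,\\ without Wick's theorem or Pfaffians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Take a real matrix with unit-norm columns, apply the Clifford loaders of these
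columns to the vacuum, and measure every qubit. Fanuel and Bardenet (2025)
proved that the outcome is a determinantal point process (DPP) whose
probabilities are determinants of bordered skewsymmetric matrices, and they
turned this circuit into a sampler for projection DPPs that needs no
orthogonalization. Their proof computes all the amplitudes of the state with
Wick's theorem and then squares the resulting Pfaffians. We give a proof of less
than a page that uses neither tool. Conjugating an occupation number by one
loader performs one step of forward substitution in a triangular system, and the
solution of this system gives the correlation kernel. The argument needs no
assumption on the rank, so that the probability of any outcome reduces to the
probability of the empty one. We also give a short, self-contained derivation of
the rejection sampler and of its amplified version.
\end{abstract}

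{\small\textbf{\textit{Keywords---}} Determinantal point processes, Clifford
loaders, anticommutation relations.}

\tableofcontents

\section{Introduction}

A determinantal point process on $\{1,\dots,n\}$ is a random subset $Y$ whose
inclusion probabilities are the principal minors of an $n\times n$ matrix $K$,
that is,
\begin{equation}\label{eq:dpp}
  \Prob(\tS\subseteq Y)=\det K_{\tS\tS}
  \quad\text{for every }\tS\subseteq\{1,\dots,n\}.
\end{equation}
One then writes $Y\sim\mathrm{DPP}(K)$ and calls $K$ a correlation kernel. When
$K$ is the orthogonal projector onto the range of a matrix
$X\in\mathbb{R}^{n\times r}$ of rank $r$, the process is a \emph{projection
DPP}. It picks a set $\tC$ of $r$ rows with probability
$(\det X_{\tC:})^2/\det(X^\top X)$.

\citet{KP22} sample a projection DPP on a quantum computer by orthonormalizing
the columns of $X$ and applying one unitary operator per column, its
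\emph{Clifford loader}. Orthonormalization costs $\mathcal{O}(nr^2)$ classical
operations. \citet{FB25} only rescale the columns to unit norm, which produces a
matrix $\sfX$ in $\mathcal{O}(nr)$ operations, and run the same circuit. Their
Theorem~4.1 identifies the output $Y$ as a DPP with law
\begin{equation}\label{eq:law}
  \Prob(Y=\tC)=\det
  \begin{bmatrix}
    0_{|\tC|} & \sfX_{\tC:}\\
    -(\sfX_{\tC:})^\top & \skw(\sfX^\top\sfX)
  \end{bmatrix},
  \qquad \tC\subseteq\{1,\dots,n\}.
\end{equation}
Here $\skw(M)$ is the skewsymmetric matrix that agrees with $M$ above the
diagonal. The case $|\tC|=r$ shows that the projection DPP is recovered by
rejecting the outputs of any other size.

The proof of \eqref{eq:law} in \citep[Section~4.1 and Appendix~B.1]{FB25}
expands each amplitude as a signed sum over pairings by Wick's theorem,
identifies this sum with a Pfaffian, and applies Cayley's identity
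$\mathrm{pf}^2=\det$. A separate calculation with $L$-ensembles, their
Corollary~4.3, then yields the kernel. We know of no other proof of
\eqref{eq:law} in the literature. Pfaffian expansions of Clifford products are
older; see e.g.\ \citep{PFG02}. Determinantal formulas for free-fermion spin
chains are also classical, and are customarily derived from Wick's theorem
\citep{LSM61,NR19}. For orthonormal columns, where the number of particles is
fixed, direct arguments appear in \citep{KP22} and \citep[Appendix~A.7]{BFF24}.

\subsection{Contributions}

\paragraph{An elementary proof of the law of the circuit.}
We prove \eqref{eq:law} and the DPP property together in
Theorem~\ref{thm:main}. The idea is to write the occupation number as
\[
  c_i^*c_i=(c_i-c_i^*)(-c_i).
\]
The first factor anticommutes with every loader, so only the second one has to
be followed through the circuit. This turns $\Prob(\tS\subseteq Y)$ into the
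amplitude for creating $|\tS|$ particles with exactly $|\tS|$ operators. No
annihilation operator can contribute to such an amplitude. There are thus no
pairings to sum over, and a determinant appears directly.

Besides the anticommutation relations and inclusion--exclusion, the proof uses
the Leibniz formula, the expansion of $\det(I-K)$ in principal minors, and
$\det(I-MN)=\det(I-NM)$. Wick's theorem, Pfaffians, Cayley's identity and the
separate calculation of the kernel are all removed, and so is the hypothesis
that $\sfX$ has rank $r$.

\paragraph{A short route to the sampler.}
The algorithmic conclusion of \citet{FB25} is that rejection sampling accepts
with probability $a=\det(\sfX^\top\sfX)$, and that this can be raised to $1-a$
in depth $\mathcal{O}(r\log n/\sqrt a)$ with $\mathcal{O}(\log n)$ extra qubits.
We prove both claims, in Lemma~\ref{lem:cond} and Proposition~\ref{prop:amp}.
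Their coherent Hamming measurement and its quantum Fourier transform are
replaced by an equality test of \citet{HS05}. We also treat the case where $a$
is only known approximately, for which the bound stated in their Theorem~3.2
needs a small correction. Theorem~\ref{thm:main} does not depend on this part.

\subsection{Notations}

We write $M_{\tS:}$ and $M_{:\tS}$ for the rows and the columns of $M$ indexed by
$\tS$, taken in increasing order. The determinant of an empty matrix is $1$. The
canonical basis of $\mathbb{R}^n$ is $e_1,\dots,e_n$, the Pauli matrices are
$\sigma_x,\sigma_y,\sigma_z$, and $\{b,b'\}=bb'+b'b$. Sans serif letters denote
unit vectors, or matrices whose columns are unit vectors.

\section{Loading non-orthogonal columns}

This section defines the circuit and records the basic facts about fermionic
operators that we shall use.

\subsection{Anticommutation relations and loaders}

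On $n$ qubits, let
$c_i=\sigma_z^{\otimes(i-1)}\otimes\ket0\bra1\otimes I_2^{\otimes(n-i)}$ and
$\ket\emptyset=\ket{0\dots0}$. Then
\begin{equation}\label{eq:car}\tag{CAR}
  \{c_i,c_j\}=\{c_i^*,c_j^*\}=0,\qquad
  \{c_i,c_j^*\}=\delta_{ij}\Id,\qquad c_i\ket\emptyset=0.
\end{equation}
The computational basis consists of the states
$\ket\tS=c_{s_1}^*\cdots c_{s_\ell}^*\ket\emptyset$, where
$\tS=\{s_1<\dots<s_\ell\}$. The occupation number $N_i=c_i^*c_i$ projects onto
the span of the $\ket\tS$ with $i\in\tS$. For $v\in\mathbb{R}^n$, put
$\Cl(v)=\sum_i v_i(c_i+c_i^*)$. By \eqref{eq:car},
\begin{equation}\label{eq:anti}
  \{c_i,\Cl(v)\}=\{c_i^*,\Cl(v)\}=v_i\,\Id,\qquad
  \{\Cl(u),\Cl(v)\}=2u^\top v\,\Id .
\end{equation}
For a unit vector $\sfx$, the Hermitian operator $\Cl(\sfx)$ therefore squares to
$\Id$ and is unitary. It is the Clifford loader of $\sfx$.

We make two observations about a set $\tS=\{s_1<\dots<s_\ell\}$. First, for any
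choice of signs,
\begin{equation}\label{eq:bra}
  \bra\emptyset(c_{s_\ell}\pm c_{s_\ell}^*)\cdots(c_{s_1}\pm c_{s_1}^*)=\bra\tS .
\end{equation}
Indeed, the indices are distinct, so any $c_s^*$ anticommutes to the far left,
where it kills $\bra\emptyset$. Second, let $M\in\mathbb{R}^{\ell\times n}$, and
for $1\le p\le\ell$ let $\beta_p$ be $\sum_jM_{pj}c_j^*$ plus any linear
combination of $c_1,\dots,c_n$. Then
\begin{equation}\label{eq:top}
  \bra\tS\beta_1\cdots\beta_\ell\ket\emptyset=\det M_{:\tS}.
\end{equation}
To reach $\ell$ particles with $\ell$ factors, every factor must create one.
The terms that remain are indexed by the orderings of $\tS$, and they carry the
signs of the Leibniz formula because the $c_j^*$ anticommute.

\subsection{Measuring the qubits}

Let $\sfX\in\mathbb{R}^{n\times r}$ have unit-norm columns, and set
$\Cl_\sfX=\Cl(\sfX_{:1})\cdots\Cl(\sfX_{:r})$. Measuring
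$\Cl_\sfX\ket\emptyset$ in the computational basis gives a random subset
$Y=Y_\sfX$, with law
\begin{equation}\label{eq:born}
  \Prob(Y=\tC)=\big|\bra\tC\Cl_\sfX\ket\emptyset\big|^2 .
\end{equation}
Outcomes of size $r$ are immediate, by the same argument as in
\citep[Lemma~2.2]{FB25}.

\begin{lemma}[Rejection sampling]\label{lem:cond}
Suppose that $\sfX$ has rank $r$, and let $a=\det(\sfX^\top\sfX)$. Then
$\Prob(|Y|=r)=a$, and conditionally on $|Y|=r$ the set $Y$ follows the
projection DPP associated with the range of $\sfX$.
\end{lemma}

\begin{proof}
For $|\tC|=r$, \eqref{eq:top} with $M=\sfX^\top$ gives
$\Prob(Y=\tC)=(\det\sfX_{\tC:})^2$. These numbers add up to $a$ by the
Cauchy--Binet formula.
\end{proof}

Running the circuit until $|Y|=r$ thus samples the projection DPP exactly, after
$1/a$ runs on average.

\section{The DPP sampled by the circuit}\label{sec:main}

We now determine the whole law of $Y$. Define
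\[
  T=\sfX^\top\sfX+\skw(\sfX^\top\sfX).
\]
This matrix is upper triangular, with $T_{jj}=1$ and
$T_{pj}=2\,\sfX_{:p}^\top\sfX_{:j}$ for $p<j$. In particular $\det T=1$.

\begin{theorem}[Law of a product of loaders]\label{thm:main}
Let $\sfX\in\mathbb{R}^{n\times r}$ have unit-norm columns. The process $Y$ of
\eqref{eq:born} is a DPP with kernel $K=\sfX\,T^{-1}\sfX^\top$, and its law is
\eqref{eq:law}. In particular, $|Y|$ has the parity of $r$ almost surely.
\end{theorem}

When $\sfX$ has rank $r$, this is Theorem~4.1 of \citet{FB25}, with the kernel
given by their Corollary~4.3. Here the columns may be dependent and $r$ may
exceed $n$. The last step of the proof takes advantage of this.

\begin{proof}
\emph{Step 1: one occupation number.}
Fix $i$ and let $d_i=c_i-c_i^*$. By \eqref{eq:anti}, $d_i$ anticommutes with
every $\Cl(v)$. If $b=\Cl(v)-c_i$ and $\sfx$ is a unit vector, then
\eqref{eq:anti} also gives $\{b,\Cl(\sfx)\}=-t\,\Id$ with
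$t=\sfx_i-2v^\top\sfx$. Hence
\[
  \Cl(\sfx)\,d_ib\,\Cl(\sfx)=-d_i\,\Cl(\sfx)\,b\,\Cl(\sfx)
  =d_i\big(b+t\,\Cl(\sfx)\big).
\]
In other words, conjugating $d_i(\Cl(v)-c_i)$ by $\Cl(\sfx)$ amounts to the
update
\begin{equation}\label{eq:update}
  v\;\longleftarrow\;v+(\sfx_i-2v^\top\sfx)\,\sfx .
\end{equation}
Since $c_i^2=0$, the operator $N_i$ is the case $v=0$. Applying
\eqref{eq:update} with $\sfx=\sfX_{:1},\dots,\sfX_{:r}$ in turn, we end with
$v=\sum_jt_j\sfX_{:j}$, where
\[
  t_j=\sfX_{ij}-\sum_{p<j}t_pT_{pj}.
\]
This says that $[t_1,\dots,t_r]\,T=\sfX_{i:}$, so that
$v^\top=\sfX_{i:}T^{-1}\sfX^\top=K_{i:}$. Therefore
\begin{equation}\label{eq:heis}
  \Cl_\sfX^*N_i\,\Cl_\sfX=d_ib_i,\qquad
  b_i=\sum_jK_{ij}(c_j+c_j^*)-c_i .
\end{equation}

\emph{Step 2: inclusion probabilities.}
Let $\tS=\{s_1<\dots<s_\ell\}$. For $i\ne j$, the operator $d_i$ anticommutes
with both $d_j$ and $b_j$, so it commutes with $d_jb_j$. By \eqref{eq:heis},
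then \eqref{eq:bra} and \eqref{eq:top},
\begin{align*}
  \Prob(\tS\subseteq Y)
  &=\bra\emptyset\Cl_\sfX^*N_{s_1}\cdots N_{s_\ell}\Cl_\sfX\ket\emptyset
   =\bra\emptyset(d_{s_1}b_{s_1})\cdots(d_{s_\ell}b_{s_\ell})\ket\emptyset\\
  &=\bra\emptyset d_{s_\ell}\cdots d_{s_1}\,b_{s_1}\cdots b_{s_\ell}\ket\emptyset
   =\bra\tS b_{s_1}\cdots b_{s_\ell}\ket\emptyset
   =\det K_{\tS\tS}.
\end{align*}
Thus $Y\sim\mathrm{DPP}(K)$.

\emph{Step 3: individual outcomes.}
By inclusion--exclusion, and since $\det T=1$,
\begin{align}
  \Prob(Y_\sfX=\emptyset)
  &=\sum_\tS(-1)^{|\tS|}\det K_{\tS\tS}
   =\det(I_n-\sfX\,T^{-1}\sfX^\top)\nonumber\\
  &=\det(I_r-T^{-1}\sfX^\top\sfX)
   =\det(T-\sfX^\top\sfX)=\det\skw(\sfX^\top\sfX).\label{eq:empty}
\end{align}
Given $\tC=\{s_1<\dots<s_\ell\}$, consider
$\mathsf{Z}=[\,e_{s_1}\ \cdots\ e_{s_\ell}\ \ \sfX\,]$, which again has unit-norm
columns. The loaders $\Cl(e_s)=c_s+c_s^*$ anticommute with one another, so
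\eqref{eq:bra} gives
$\bra\emptyset\Cl_{\mathsf Z}\ket\emptyset=\pm\bra\tC\Cl_\sfX\ket\emptyset$.
Applying \eqref{eq:empty} to $\mathsf Z$, we get
\[
  \Prob(Y_\sfX=\tC)=\Prob(Y_{\mathsf Z}=\emptyset)
  =\det\skw
  \begin{bmatrix}
    I_\ell&\sfX_{\tC:}\\ (\sfX_{\tC:})^\top&\sfX^\top\sfX
  \end{bmatrix},
\]
which is \eqref{eq:law}. The claim on parity follows because a skewsymmetric
matrix of odd order is singular.
\end{proof}

\begin{remark}[Relation to known constructions]
The use of the two families $c_i+c_i^*$ and $c_i-c_i^*$ goes back at least to
\citet{LSM61}, and the passage from $\sfX$ to $\mathsf Z$ realizes the
particle--hole transformation of DPPs; see e.g.\
\citep[Proposition~1.6]{Poinas}. In the variable $u=e_i-2v$, the update
\eqref{eq:update} is the Householder reflection
$u\leftarrow(I_n-2\sfx\sfx^\top)u$. Consequently,
\[
  I_n-2K=(I_n-2\sfX_{:1}\sfX_{:1}^\top)\cdots(I_n-2\sfX_{:r}\sfX_{:r}^\top).
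\]
The recursion of Step~1 is thus the known way of accumulating such reflections
with a triangular matrix \citep{JLQ06}. It also shows that $I_n-2K$ is an
orthogonal matrix, so that $Y$ is an \emph{orthogonal DPP} in the sense of
\citet{Poinas}.
\end{remark}

\section{Amplifying the acceptance probability}\label{sec:amp}

We return to the sampler of Lemma~\ref{lem:cond}, with $\sfX$ of rank $r$ and
$n\ge2$. Circuits are made of arbitrary one- and two-qubit gates, with no
constraint on connectivity. In this model, $\Cl_\sfX$ has a circuit of depth
$\mathcal{O}(r\log n)$ whose gates are found in $\mathcal{O}(nr)$ classical
operations \citep{KP22}; Appendix~\ref{app:loader} contains a proof.

\subsection{Testing the Hamming weight}

Let $N=N_1+\dots+N_n$ be the Hamming weight, let $P_s$ project onto the states
of weight $s$, and put $R_s=\Id-2P_s$. To implement $R_s$ it is enough to test
whether $N=s$. We combine the test of \citet{HS05} with the implementation of
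controlled rotations by fan-out gates of \citet[Lemma~2]{ZNS24}.

\begin{lemma}[Reflection about a weight]\label{lem:refl}
Let $0\le s\le 2r$ and $k=\lceil\log_2(2r+1)\rceil$. There is a circuit of depth
$\mathcal{O}(k\log n)$ that acts as $R_s$ on all states of weight at most $2r$.
It uses $\mathcal{O}(k)$ extra qubits, which start and end in $\ket0$.
\end{lemma}

\begin{proof}
Take $k$ extra qubits, indicated by superscripts $(p)$, and let
\[
  W=\prod_{p=1}^k\exp\!\big(\rmi\pi2^{-p}\,\sigma_x^{(p)}\otimes(N-s\Id)\big).
\]
If the data qubits have weight $w\le 2r$, then $W$ leaves them unchanged and
sends $\ket{0^k}$ to a state whose overlap with $\ket{0^k}$ is
$\prod_{p}\cos(\pi(w-s)/2^p)$. This equals $1$ if $w=s$. Otherwise
$0<|w-s|<2^k$, so $w-s$ is an odd multiple of $2^{p-1}$ for some $1\le p\le k$,
and the overlap is $0$. Hence $W^*(\Id-2\ket{0^k}\bra{0^k})W$ acts as required.

The middle factor takes a chain of $\mathcal{O}(k)$ Toffoli gates on
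$\mathcal{O}(k)$ qubits. Next, $N=(n\Id-\Sigma)/2$, where $\Sigma$ is the sum of
the $\sigma_z$ of the data qubits. Up to gates on the $p$th extra qubit, the
$p$th factor of $W$ is therefore of the form
$\exp(\rmi\phi\,\sigma_z^{(p)}\otimes\Sigma)=F\exp(\rmi\phi\Sigma)F$, where $F$
adds that extra qubit to every data qubit modulo $2$. The operator
$\exp(\rmi\phi\Sigma)$ has depth $1$. Finally, let $D$ be a binary tree of CNOT
gates, of depth $\lceil\log_2n\rceil$, that maps $10\dots0$ to $11\dots1$. As
$D$ is linear modulo $2$, we have $F=D\cdot\mathrm{CNOT}\cdot D^{-1}$, with the
middle gate going from the extra qubit to the first data qubit.
\end{proof}

\subsection{The amplified sampler}

We now apply amplitude amplification \citep{BHMT02}, with
$\ket\psi=\Cl_\sfX\ket\emptyset$ and $Q=-\Cl_\sfX R_0\Cl_\sfX^*R_r$.

\begin{proposition}[Amplified rejection sampling]\label{prop:amp}
Suppose that $0<a_-\le a\le a_+\le1$, and put
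\[
  \theta_\pm=\arcsin\sqrt{a_\pm},\qquad
  m=\lfloor\pi/(4\theta_+)\rfloor,\qquad
  q_\pm=\sin^2\big((2m+1)\theta_\pm\big).
\]
The state $Q^m\ket\psi$ can be prepared in depth
$\mathcal{O}(r\log n/\sqrt a)$ with $\mathcal{O}(\log(r+1))$ extra qubits.
Measuring it gives a set of size $r$ with probability at least $\min(q_-,q_+)$,
and $q_+\ge1-a_+$. Conditionally on this event, the set follows the projection
DPP. In particular, for $a_-=a_+=a$ the acceptance probability is at least
$1-a$.
\end{proposition}

\begin{proof}
If $a=1$, then $m=0$ and Lemma~\ref{lem:cond} applies. Otherwise, let
$\theta=\arcsin\sqrt a$ and write $\ket\psi=\sin\theta\ket g+\cos\theta\ket h$,
with unit vectors $\ket g$ and $\ket h$ in the range and the kernel of $P_r$,
respectively. On the plane that they span, $R_r$ is the reflection fixing
$\ket h$, and $-\Cl_\sfX R_0\Cl_\sfX^*=2\ket\psi\bra\psi-\Id$ is the reflection
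fixing $\ket\psi$. So $Q$ rotates this plane by $2\theta$, and
\[
  P_rQ^m\ket\psi=\sin\big((2m+1)\theta\big)\ket g .
\]
The conditional law is thus that of Lemma~\ref{lem:cond}. The choice of $m$
gives $|(2m+1)\theta_+-\pi/2|\le\theta_+$, whence
$q_+\ge\cos^2\theta_+=1-a_+$ and $(2m+1)\theta_+\le\pi$. Since the sine is
nonnegative and concave on $[0,\pi]$, we obtain
$\sin^2((2m+1)\theta)\ge\min(q_-,q_+)$.

A loader changes the weight by one. The states of the plane thus have weight at
most $r$, and their images under $\Cl_\sfX^*$ have weight at most $2r$. So
Lemma~\ref{lem:refl} implements every occurrence of $R_r$ and $R_0$, and each
application of $Q$ has depth $\mathcal{O}(r\log n)$. It remains to note that
$m\le\pi/(4\sqrt a)$.
\end{proof}

\begin{remark}[Using an estimate of $a$]
\citet{FB25} rely on a classical estimate $\widehat a$ such that
$a^{2\epsilon}\le\widehat a/a\le a^{-2\epsilon}$, with $0<\epsilon<1/2$. We take
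this estimate as an input and do not revisit its cost.
Proposition~\ref{prop:amp} applies with $a_\pm=\widehat a^{1/(1\pm2\epsilon)}$.
For fixed $\widehat a$ and $\epsilon\to0$, the integer $m$ stays bounded and
$q_+-q_-\to0$. This gives their announced acceptance probability of at least
$1-\widehat a-o(1)$.

Their Theorem~3.2 states the lower bound $q_-$, and its proof assumes that
$(2m+1)\theta_+\le\pi/2$. Under this assumption $\min(q_-,q_+)=q_-$, so we
recover their bound. Without it, the minimum is needed. Take $\widehat a=a=0.4$
and $\epsilon=0.01$. Then $1/4<a_-<a<a_+<1/2$ and $m=1$. The acceptance
probability $a(3-4a)^2$ is strictly decreasing in $a$ on $[1/4,1/2]$, so it is
smaller than $q_-$.
\end{remark}

\section{Conclusion}

The law of a product of Clifford loaders can be found without expanding the
state. Following one factor of each occupation number through the circuit gives
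the kernel by forward substitution. The bordered determinant of \citet{FB25} is
then the probability of the empty outcome for a circuit with a few more loaders.
Together with a test of the Hamming weight and a rotation in a plane, this gives
an elementary account of the quantum part of their sampler.

\appendix
\section{A circuit for one loader}\label{app:loader}

Loaders of logarithmic depth are due to \citet{KP22}. We include a construction,
which follows their binary tree, so that Section~\ref{sec:amp} is
self-contained.

\begin{lemma}
For a unit vector $\sfx\in\mathbb{R}^n$, there is a circuit $V$ with at most
$2n-1$ gates and depth at most $1+\lceil\log_2n\rceil$ such that
$V\Cl(\sfx)V^*$ and $V\sigma_z^{\otimes n}V^*$ are $\sigma_x$ and $\sigma_z$ on
the first qubit. Its gates are found in $\mathcal{O}(n)$ operations.
\end{lemma}

\begin{proof}
For $n=1$ we have $\Cl(\sfx)=\pm\sigma_x$, and we take $V=I_2$ or $V=\sigma_z$.
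For $n>1$, split $\sfx=(\cos\alpha\,\mathsf u,\sin\alpha\,\mathsf v)$, with unit
vectors $\mathsf u,\mathsf v$ of sizes $\lceil n/2\rceil$ and
$\lfloor n/2\rfloor$. Then
\[
  \Cl(\sfx)=\cos\alpha\;\Cl(\mathsf u)\otimes\Id
  +\sin\alpha\;\sigma_z^{\otimes\lceil n/2\rceil}\otimes\Cl(\mathsf v).
\]
The circuits for $\mathsf u$ and $\mathsf v$, run in parallel, conjugate
$\Cl(\sfx)$ and $\sigma_z^{\otimes n}$ to
$\cos\alpha\,\sigma_x\otimes I_2+\sin\alpha\,\sigma_z\otimes\sigma_x$ and
$\sigma_z\otimes\sigma_z$, acting on the leading qubits of the two halves. A
CNOT from the second of these qubits to the first turns the pair into
$\cos\alpha\,\sigma_x\otimes I_2-\sin\alpha\,\sigma_y\otimes\sigma_y$ and
$\sigma_z\otimes I_2$. The rotation
$\exp(-\rmi\alpha\,\sigma_z\otimes\sigma_y/2)$ then gives $\sigma_x\otimes I_2$
and $\sigma_z\otimes I_2$. These last two operations form a single two-qubit
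gate, and the bounds follow by induction. All angles are determined by the norms
of the blocks of $\sfx$, which are computed from the leaves up in
$\mathcal{O}(n)$ operations.
\end{proof}

\end{document}
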